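\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\bar{\mathbb{E}}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\eapp}{\epsilon_{\mathrm{app}}}

\title{Sim and Real with One Critic: Tight Bounds on the Price of Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent can learn from simulation and reality at once by keeping a replay buffer for each and training one actor and one linear critic on both. The existing convergence theorem for this scheme is conditional: it assumes that the bias of the actor is below an unspecified threshold. We remove the condition and determine the worst-case bias up to an absolute constant. Let $H$ be the mixing time, $\Delta\le 1/(5H)$ the gap between the dynamics, and $\beta$ the fraction of updates that use simulation. Over all features that represent both value functions, the worst-case bias is $\Theta(\sqrt{\beta(1-\beta)}\,H^{5/2}\Delta^{3/2})$, with no dependence on the number of states. It becomes quadratic in $\Delta$ for well-conditioned features, and we find the transition between the two regimes. Earlier bounds for a shared critic are of first order. We prove that the algorithm reaches this accuracy, almost surely and at a finite-time rate. In the matching example, either environment alone leads to the best policy, while mixing them leads to the policy that is worst in both.
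\end{abstract}

\section{Introduction}

In reinforcement learning (RL) for physical systems, data usually come from two sources. The real system (``real'') gives few samples with the correct dynamics. A simulator (``sim'') gives many samples with slightly wrong dynamics. Di~Castro Shashua, Di~Castro and Mannor \cite{simreal} proposed to use both simultaneously. Their agent collects from $K$ environments at rates $q_k$, stores the transitions in separate replay buffers (RBs), and replays the buffers at rates $\beta_k$ to train a single actor and a single linear critic.

Their main result \cite[Theorem 3]{simreal} concerns the $\beta$-weighted average reward. It states that for every $\epsilon$ there is a $\delta$ such that the actor ends within $\epsilon$ of a local optimum, provided that the bias $\xi$ of its update stays below $\delta$. Neither $\xi$ nor $\delta$ is estimated. The proviso matters, because one critic has to stand in for $K$ different value functions. Thus $\xi$ need not vanish even when the features represent each of them exactly. We therefore ask: \textit{How much accuracy does the agent lose by training one critic on both sim and real?}

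In this work we answer the question with matching upper and lower bounds. Consider two environments whose transition probabilities differ by $\Delta$ in total variation, and put $\sigma=\sqrt{\beta_r\beta_s}\,\Delta$. Let $H$ be their mixing time, and let $\lambda\le H^{-2}$ be a lower bound on the coercivity of the temporal difference (TD) matrix. For $H\Delta\le 1/5$, the worst-case bias caused by mixing is of order
\begin{equation}\label{eq:law}
\mathcal{E}\triangleq\min\left\{\frac{H^2\sigma^2}{\sqrt\lambda},\ H^{5/2}\sigma\sqrt\Delta\right\}.
\end{equation}
The critic has a first-order error in each environment, but these errors cancel in the update of the actor. The remaining Bellman residual has second-order mass. It can, however, concentrate on states that one environment visits far more often than the other, and the features can carry it from there to the actor. This produces the exponent $3/2$.

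We make the following contributions:
\begin{enumerate}
\item We bound the bias by $O(\mathcal E)$ plus the ordinary approximation error, for any number of environments and any features (Theorem \ref{thm:bias}). No hypothesis on $\xi$ remains.
\item We show that \eqref{eq:law} is tight simultaneously in $\Delta$, $\beta$, $H$ and $\lambda$, and that the algorithm incurs this error (Theorem \ref{thm:lower}).
\item We prove that the unprojected critic stays bounded while the actor moves (Theorem \ref{thm:critic}). In \cite{simreal} boundedness is argued only for a fixed policy.
\item We prove that the actor becomes stationary up to a small explicit multiple of the bias, with a finite-time bound that depends explicitly on $q$, $\beta$ and the buffer size (Theorem \ref{thm:actor}). A finite sample analysis was left open in \cite{simreal}.
\end{enumerate}

\section{Related Work}

\textbf{Sim-to-Real and multiple environments:} The scheme that we analyze is due to \cite{simreal}, where the value functions of sim and real are also compared, to first order in the gap and with polynomial factors in the number of states. The closest quantitative result is by Zhu and Gong \cite{zhu}, for a federated actor-critic with a shared linear critic and discounted rewards. Their bound on the squared gradient has a non-vanishing term proportional to $\kappa^2$. Here $\kappa$ measures the dissimilarity of the mean TD updates and is in general of first order in the gap. The corresponding term in our bound is of order $\Delta^3$ or $\Delta^4$. Error terms that grow with the gap also appear for federated Q-learning, SARSA and policy gradient \cite{jin,zhang,labbi}. Policy gradient methods without a critic can reach exact stationarity \cite{wang}; our subject is the cost of the shared critic. Recently, Liu et al.\ \cite{liu} studied how a shared value baseline miscenters the samples of individual environments, and Hemo et al.\ \cite{hemo} used control variates to counter the bias of simulated TD targets.

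\textbf{Replay Buffer analysis:} The conditional theorem of \cite{simreal} was extended to mini-batches in a single environment in \cite{buffers}. Finite-time results with a buffer are known in a single environment, for example for tabular TD learning \cite{lim}, variational inequalities \cite{nakul} and an actor-critic with momentum \cite{kumar}. We treat $K$ buffers that are filled and replayed at different rates.

\textbf{Stochastic Approximation:} Asymptotic actor-critic theory goes back to Konda and Tsitsiklis \cite{konda}, who slow the actor down when the critic is large, and to Bhatnagar et al.\ \cite{bhatnagar}. In one environment without replay, a single time-scale gives mean squared gradient $\tilde O(T^{-1/2})$ \cite{olshevsky,chen}. We obtain the same rate with replay and a projected actor. Several of our tools are borrowed. We handle Markov noise by the Poisson equation \cite{bmp} and compare the iterates with a noise-averaged sequence, in the spirit of \cite{bravo}. We couple actor and critic by a small gain argument \cite{olshevsky}, and treat limit points as Tadi\'c and Doucet do for biased gradient search \cite{tadic}. That TD learning along trajectories tolerates a changing policy was observed by Gordon \cite{gordon} for episodic tasks. We measure the critic in the Dirichlet seminorm, as in \cite{splitting}, with an argument modeled on the lemmas of C\'ea and Strang \cite{ciarlet}.

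\section{Setup}

There are $K$ Markov Decision Processes $M_1,\dots,M_K$. They share a finite state space $\mathcal S$, a finite action space $\mathcal A$ and a reward $r(s,a)$, and have transition probabilities $P_k(s'|s,a)$. A policy $\pi_\theta$, $\theta\in\Theta$, induces in $M_k$ a transition matrix $P_{\theta,k}$. The critic uses features $\phi(s)\in\mathbb R^d$, which form the rows of $\Phi$. Unmarked norms are Euclidean.

\begin{assumption}\label{a:first}
The set $\Theta$ is compact and convex, and $|r|\le1$.
\end{assumption}
\begin{assumption}
Every $P_{\theta,k}$ is irreducible and aperiodic.
\end{assumption}
\begin{assumption}
Each $\pi_\theta(a|s)$ is positive and continuously differentiable near $\Theta$. On $\Theta$, the score $\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s)$ has norm at most $G$ and is $L_\psi$-Lipschitz in $\theta$.
\end{assumption}
\begin{assumption}\label{a:last}
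We have $\|\phi(s)\|\le1$, and $\Phi v$ is a constant vector only for $v=0$.
\end{assumption}

These assumptions hold throughout. Compared with \cite{simreal}, we make $\Theta$ convex and spell out the regularity of the score; the proof there also uses bounded second derivatives.

Let $\mu_{\theta,k}$ be the stationary distribution of $P_{\theta,k}$. We write $\E_{\theta,k}$ for expectation over a stationary transition $\OO=(s,a,s')$ of $M_k$, and set $\eta_k(\theta)=\E_{\theta,k}[r]$. The value function $V_{\theta,k}$ solves $V=r_\theta-\eta_k+P_{\theta,k}V$ and vanishes at a fixed state $s^*$, where $r_\theta(s)=\sum_a\pi_\theta(a|s)r(s,a)$. A bar denotes the average with weights $\beta$:
\[
\bar\eta=\sum_k\beta_k\eta_k,\qquad \bar\mu_\theta=\sum_k\beta_k\mu_{\theta,k},\qquad \bar V_\theta=\sum_k\beta_kV_{\theta,k},\qquad \Eb_\theta=\sum_k\beta_k\E_{\theta,k}.
\]
The objective is $\bar\eta$. The policy gradient theorem \cite{pg} states that
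\begin{equation}\label{eq:pg}
\nabla\eta_k(\theta)=\E_{\theta,k}\big[\psi_\theta(s,a)\,(r(s,a)+V_{\theta,k}(s'))\big].
\end{equation}
With $\Gamma$ the Euclidean projection onto $\Theta$, we measure stationarity by
\[
\Res(\theta)\triangleq\|\Gamma(\theta+\nabla\bar\eta(\theta))-\theta\|.
\]
This is the norm of the gradient whenever the projection is inactive.

Our bounds use the following parameters.
\begin{itemize}
\item \emph{Mixing time.} $H$ is an integer such that, for all $\theta$ and $k$, any two rows of $P_{\theta,k}^H$ are within $1/2$ in total variation.
\item \emph{Conditioning.} $\lambda\in(0,H^{-2}]$ satisfies $\frac12\Eb_\theta[((\phi(s')-\phi(s))^\top v)^2]\ge\lambda\|v\|^2$ for all $\theta,v$.
\item \emph{Approximation error.} $\eapp=\sup_\theta\min_{v,\,c\in\mathbb R}\|\bar V_\theta-\Phi v-c\|_{L^2(\bar\mu_\theta)}$. It is zero if the features represent every $V_{\theta,k}$ up to a constant.
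\item \emph{Gap.} With $\Delta_{jk}=\max_{s,a}\frac12\|P_j(\cdot|s,a)-P_k(\cdot|s,a)\|_1$, let
\[
\Delta=\max_{j,k}\Delta_{jk},\qquad \Delta_k=\sum_j\beta_j\Delta_{jk},\qquad \sigma^2=\sum_k\beta_k\Delta_k^2 .
\]
\end{itemize}
Such $H$ and $\lambda$ exist by our assumptions and compactness. For sim and real, $\Delta_r=\beta_s\Delta$ and $\sigma^2=\beta_r\beta_s\Delta^2$. The closeness assumption of \cite{simreal} gives $\Delta\le|\mathcal S|\epsilon_{\mathrm{s2r}}/2$.

\section{Mixing Sim and Real Algorithm}

Algorithm \ref{alg} recalls the method of \cite{simreal}. The probability vectors $q$ and $\beta$ have positive entries. We write the actor step as an ascent; the descent in \cite{simreal} corresponds to replacing $r$ by $-r$. The map $\Pi_R$ projects onto the ball of radius $R\in[2/\lambda,\infty]$. The original algorithm has $R=\infty$, and only our finite-time bound needs a finite radius. Time is counted from a moment at which all buffers are full, and their initial contents are arbitrary.

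\begin{algorithm}[ht]
\caption{Mixing Sim and Real with Linear Actor Critic \cite{simreal}}\label{alg}
\begin{algorithmic}[1]
\STATE Start with $K$ buffers of $N$ transitions, $\theta_0\in\Theta$, $\hat\eta_0\in[-1,1]$ and $\|v_0\|\le R$.
\FOR{$t=0,1,\dots$}
\STATE Draw $i\sim q$ and take one step in $M_i$ with $\pi_{\theta_t}$. Push the transition into RB$(i)$ and drop the oldest one.
\STATE Draw $j\sim\beta$ and a batch uniformly from RB$(j)$. Let $\langle\cdot\rangle_t$ be the average over the batch.
\STATE $\delta(\OO)=r(s,a)-\hat\eta_t+(\phi(s')-\phi(s))^\top v_t$
\STATE $\hat\eta_{t+1}=\hat\eta_t+\alpha_t\langle r-\hat\eta_t\rangle_t$
\STATE $v_{t+1}=\Pi_R\big(v_t+\alpha_t\langle\delta\,\phi(s)\rangle_t\big)$
\STATE $\theta_{t+1}=\Gamma\big(\theta_t+\gamma_t\langle\delta\,\psi_{\theta_t}(s,a)\rangle_t\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The batch size is arbitrary. We take deterministic nonincreasing step-sizes $0<\gamma_t\le\alpha_t\le1$, with the same step for $\hat\eta$ and $v$. This is slightly more restrictive than \cite{simreal}. The buffers enter the analysis through one number,
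\[
\Lambda\triangleq N\sum_k\beta_k/q_k\ \ge 1.
\]

\section{Convergence Analysis for Mixing Sim and Real with a Shared Critic}

We first reduce the behavior of Algorithm \ref{alg} to the size of its bias, and then bound the bias in terms of the gap. The proofs are in Appendices \ref{app:A} and \ref{app:B}.

\subsection{Asymptotic and Finite-Time Convergence of Algorithm \ref{alg}}\label{sec:conv}

Let $Y_t$ consist of the buffers and the current states $s_1,\dots,s_K$ of the environments at the start of iteration $t$. Let $\E_t$ be expectation given the history up to that moment. The first lemma says that a replayed batch acts like a fresh transition, up to a telescoping term.

\begin{lemma}[Replay identity]\label{lem:replay}
For every function $F$ of a transition and functions $h=(h_1,\dots,h_K)$ of a state, there is a function $\UU[F,h]$ of $Y$, linear in $(F,h)$ and independent of $\theta$, such that $|\UU[F,h]|\le2\Lambda(\|F\|_\infty+\max_k\|h_k\|_\infty)$ and
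\[
\E_t\big[\langle F\rangle_t+\UU[F,h](Y_{t+1})\big]-\UU[F,h](Y_t)=\sum_k\beta_k\,\E_{\theta_t,k}\big[F(\OO)+h_k(s')-h_k(s)\,\big|\,s=s_k\big].
\]
\end{lemma}

Almost sure statements need the usual two time-scales.

\begin{assumption}\label{a:steps}
$\sum_t\gamma_t=\infty$, $\sum_t\alpha_t^2<\infty$ and $\gamma_t=o(\alpha_t)$.
\end{assumption}

Let $v^\theta$ be the unique solution of
\begin{equation}\label{eq:td}
\Eb_\theta[\phi(s)\,\delta^\theta(\OO)]=0,\qquad \delta^\theta(\OO)\triangleq r(s,a)-\bar\eta(\theta)+(\phi(s')-\phi(s))^\top v^\theta .
\end{equation}
The equation in \cite[Theorem 2]{simreal} has $\eta_k$ in place of $\bar\eta$ for transitions of $M_k$. Since the algorithm keeps a single average reward estimate, its limit is given by \eqref{eq:td}.

\begin{theorem}[Stability and convergence of the critic]\label{thm:critic}
Under Assumptions \ref{a:first}--\ref{a:steps}, for every $R\in[2/\lambda,\infty]$, with probability one $\sup_t\|v_t\|<\infty$, $\hat\eta_t-\bar\eta(\theta_t)\to0$ and $v_t-v^{\theta_t}\to0$.
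\end{theorem}

As in \cite{simreal}, the bias is the difference between the gradient and the mean actor update:
\[
\xi(\theta)\triangleq\nabla\bar\eta(\theta)-\Eb_\theta[\psi_\theta\,\delta^\theta],\qquad b\triangleq\sup_{\theta\in\Theta}\|\xi(\theta)\|.
\]
Let $\mathcal Z_\rho=\{\theta\in\Theta:\Res(\theta)\le\rho\}$, and let $\operatorname{len}(\rho)$ be the length of the longest interval contained in $\bar\eta(\mathcal Z_\rho)$. Let $\ell$ be a Lipschitz constant of $\nabla\bar\eta$.

\begin{theorem}[Convergence of the actor]\label{thm:actor}
The following hold for any value of $b$.

1. Under Assumptions \ref{a:first}--\ref{a:steps}, for every $R\in[2/\lambda,\infty]$, with probability one all limit points of $\bar\eta(\theta_t)$ lie in $\bar\eta(\mathcal Z_{2b})$, and
\[
\liminf_t\Res(\theta_t)\le2b,\qquad\limsup_t\Res(\theta_t)\le\max\Big\{6b,\ \sqrt{12(2+\ell)\operatorname{len}(2b)}\Big\}.
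\]

2. Let $R=2/\lambda$. Under Assumptions \ref{a:first}--\ref{a:last} there is a constant $C_1$, polynomial in $H,G,L_\psi,1/\lambda$ and depending on nothing else, such that for constant steps $\alpha\le1/C_1$, $\gamma\le\alpha/C_1$ and all $T$,
\[
\Big(\frac1T\sum_{t<T}\E\Res(\theta_t)^2\Big)^{1/2}\le3b+C_1\Big(\frac1{\gamma T}+\Lambda\alpha\Big)^{1/2}.
\]
\end{theorem}

With both steps of order $(\Lambda T)^{-1/2}$, the bound in part 2 is $3b+O((\Lambda/T)^{1/4})$. For sim and real with $q_r\le\beta_r$ we have $q_r\Lambda\le2N\beta_r$. Accuracy $3b+\epsilon$ then takes $O(N\beta_r\epsilon^{-4})$ real samples in expectation, once the buffers are full.

Part 1 contains a statement of the $\epsilon$--$\delta$ form used in \cite{simreal}. The compact sets $\bar\eta(\mathcal Z_\rho)$ decrease to $\bar\eta(\mathcal Z_0)$. If the latter contains no nontrivial interval, then $\operatorname{len}(\rho)\to0$, so small $b$ forces $\theta_t$ into any given neighborhood of $\mathcal Z_0$. Without further hypotheses one cannot restrict $\mathcal Z_0$ to stable equilibria, as is done there, because an actor started where the score vanishes never moves.

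\subsection{Sim2Real Convergence Properties}\label{sec:bias}

The next theorem is our main upper bound. It turns Theorem \ref{thm:actor} into a statement about the environments and the features alone.

\begin{theorem}[Bias of a shared critic]\label{thm:bias}
Under Assumptions \ref{a:first}--\ref{a:last}, for every gap,
\[
b\le2G\eapp+200\,G\,H^2\sigma^2/\sqrt\lambda .
\]
If $H\Delta\le1/5$, then $b\le2G\eapp+1400\,G\,\mathcal E$, with $\mathcal E$ as in \eqref{eq:law}.
\end{theorem}

The second term in the minimum \eqref{eq:law} does not depend on the features. Some restriction on the gap is necessary for such a bound: Appendix \ref{app:large} gives instances with $H=1$, $G=2$, $\eapp=0$ and arbitrarily large $b$.

The guarantee transfers to the real environment. Let $\Res_r$ be defined as $\Res$, with $\eta_r$ in place of $\bar\eta$.

\begin{corollary}\label{cor:real}
Let $K=2$ and $H\Delta\le1/5$. In the setting of part 2 of Theorem \ref{thm:actor},
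\[
\Big(\frac1T\sum_{t<T}\E\Res_r(\theta_t)^2\Big)^{1/2}\le G\big(6\eapp+4200\,\mathcal E+46H^2\beta_s\Delta\big)+C_1\Big(\frac1{\gamma T}+\Lambda\alpha\Big)^{1/2}.
\]
\end{corollary}

\section{Worst-Case Evaluation}\label{sec:lower}

We now evaluate Algorithm \ref{alg} on a family of instances for which the critic can be computed. Sim and real rank all policies in the same way, and three features represent both value functions exactly.

\begin{theorem}[Matching lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $H\ge66$, $0<\Delta\le1/(5H)$, $0<\lambda\le H^{-2}$ and $\beta_r\in(0,1)$. There are two environments satisfying Assumptions \ref{a:first}--\ref{a:last} with these parameters, and with $\Theta=[-\frac12,\frac12]$, $d=3$, $G=2$ and $\eapp=0$, such that:

1. $|\xi(\theta)|\ge c\,\mathcal E$ for every $\theta$.

2. $\eta_r$ and $\eta_s$ are affine in $\theta$, with a common slope at most $-c\min\{1,\mathcal E\}$.

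3. Under Assumption \ref{a:steps}, for all $q$, $N$, $R$, batch sizes and initial values, $\theta_t\to\frac12$ with probability one. This is the worst policy in both environments, and $\Res(\frac12)=\Res_r(\frac12)\ge c\min\{1,\mathcal E\}$.

4. The same algorithm, run on either environment alone, converges with probability one to the best policy $\theta=-\frac12$.
\end{theorem}

The proof is in Appendix \ref{app:C}. Theorems \ref{thm:bias} and \ref{thm:lower} place the transition between the exponents $2$ and $3/2$ at $\lambda\asymp\beta_r\beta_s\Delta/H$.

They also show that a small amount of simulation can have a large effect. If $\beta_s\le\beta_rH\Delta$, the term $H^2\beta_s\Delta$ in Corollary \ref{cor:real} is at most $H^{5/2}\sigma\sqrt\Delta$. The worst-case limiting error in the real environment, over exact features, is then of order $\sqrt{\beta_s}\,H^{5/2}\Delta^{3/2}$, as long as this is at most one. Thus a fraction $\beta_s$ of simulated updates changes the objective by $O(\beta_s)$, but can bias the actor by order $\sqrt{\beta_s}$.

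\section{Conclusions and Future Work}

We replaced the conditional convergence theorem for mixing sim and real by an explicit guarantee, and showed that its dependence on the gap, the replay weights, the mixing time and the conditioning is tight for small gaps. Several questions remain. First, our parameter $\lambda$ is capped at $H^{-2}$, and features that are better conditioned than this may allow a smaller power of $H$. Second, we do not claim that the finite-time term is optimal in $N$ or $T$. Third, the bias is traced here to states whose visitation differs sharply between sim and real, and it would be useful to know whether reweighting them restores the exponent $2$ for all features.

\appendix

\section{Proof of Main Lemmas and Theorems of Section \ref{sec:conv}}\label{app:A}

We write $\spn f=\max f-\min f$. We use the Robbins--Siegmund theorem \cite{rs} in the following form. If $X_t,D_t\ge0$ are adapted and $\E_tX_{t+1}\le(1+a_t)X_t-D_t+a_t$ for a summable deterministic sequence $a_t\ge0$, then almost surely $X_t$ converges and $\sum_tD_t<\infty$.

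\subsection{Proof of Lemma \ref{lem:replay}}

\begin{proof}
Let $\OO_{k,1},\dots,\OO_{k,N}$ be the contents of RB$(k)$, newest first. Define
\[
B(Y)=\sum_k\frac{\beta_k}N\sum_{n=1}^NF(\OO_{k,n}),\qquad
U^0(Y)=\sum_k\frac{\beta_k}{q_k}\Big(h_k(s_k)+\sum_{n=1}^N\frac{N-n+1}NF(\OO_{k,n})\Big),
\]
and $\UU[F,h]=U^0-B$. Linearity and the bound are immediate. If a transition $\OO=(s_k,a,s')$ is pushed into RB$(k)$, every old entry loses weight $1/N$. The $k$-th bracket therefore changes by
\[
F(\OO)+h_k(s')-h_k(s_k)-\frac1N\sum_nF(\OO_{k,n}).
\]
Environment $k$ is chosen with probability $q_k$. Hence $\E_tU^0(Y_{t+1})-U^0(Y_t)+B(Y_t)$ equals the right-hand side of the claimed identity. It also equals the left-hand side, because $\E_t\langle F\rangle_t=\E_tB(Y_{t+1})$.
\end{proof}

The identity also applies when $F$ and $h$ are determined by the history up to time $t$.

\subsection{Proof of Theorem \ref{thm:critic}}

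\begin{proof}
\textbf{1. Boundedness for $R=\infty$.} In this step $c,C>0$ may depend on the whole instance. A large critic can move the actor quickly, so we construct a Lyapunov function that does not involve $\theta$.

Fix $v$ and put $f=\Phi v$. For each $k$ define $w_0=0$ and
\[
w_{n+1}(s)=\min_{\theta\in\Theta}\E_{\theta,k}\big[(f(s')-f(s))^2+w_n(s')\,\big|\,s\big].
\]
Thus $w_n$ is the least expected sum of $n$ squared increments under an adaptive choice of policies. Let $S=|\mathcal S|$. The matrices $P_{\theta,k}$, $\theta\in\Theta$, have the same strongly connected graph, with edge probabilities at least some $p_0>0$. From any $s$, a path of fewer than $S$ edges leads to a state where $f$ differs from $f(s)$ by at least $\spn f/2$. Therefore
\[
w_S(s)\ge p_0^S(\spn f)^2/(4S)\ge c\|v\|^2,
\]
by Assumption \ref{a:last}. Put $w=S^{-1}\sum_{n<S}w_n$. For every $\theta$ and $s$,
\[
\E_{\theta,k}\big[(f(s')-f(s))^2+w(s')-w(s)\,\big|\,s\big]\ge w_S(s)/S .
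\]
Now let $h^v_k=-f^2-w$ and
\[
F^v(\OO)=2f(s)(f(s')-f(s))=f(s')^2-f(s)^2-(f(s')-f(s))^2 .
\]
Then $\E_{\theta,k}[F^v+h^v_k(s')-h^v_k(s)\,|\,s]\le-c\|v\|^2$ for all $\theta,k,s$. Both $F^v$ and $h^v$ vanish at $v=0$ and change by at most $C(\|v\|+\|v'\|)\|v-v'\|$ when $v$ is replaced by $v'$. For $w_n$ this follows by induction.

Since $|\hat\eta_t|\le1$, we have $\|v_{t+1}-v_t\|\le2\alpha_t(1+\|v_t\|)$ and
\[
\|v_{t+1}\|^2\le\|v_t\|^2+\alpha_t\langle F^{v_t}\rangle_t+4\alpha_t\|v_t\|+C\alpha_t^2(1+\|v_t\|^2).
\]
Set $Q_t=1+\|v_t\|^2+\alpha_t\,\UU[F^{v_t},h^{v_t}](Y_t)$ and $a_t=\alpha_t^2+\alpha_t-\alpha_{t+1}$, which is summable. After a deterministic time, $Q_t$ is within a factor $2$ of $1+\|v_t\|^2$, and $|Q_{t+1}-Q_t|\le C\alpha_tQ_t$. By Lemma \ref{lem:replay},
\[
\E_tQ_{t+1}-Q_t\le\alpha_t(4\|v_t\|-c\|v_t\|^2)+Ca_tQ_t .
\]
Choose $M$ so that the first term is nonpositive when $Q_t\ge M$, and let $X_t=1+(Q_t-M)_+^2$. The inequality $(x+y)_+^2\le x_+^2+2x_+y+y^2$ gives $\E_tX_{t+1}\le(1+Ca_t)X_t$. So $X_t$ converges, and $\sup_t\|v_t\|<\infty$ almost surely.

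On the event $\sup_t\|v_t\|\le R$, the unprojected run coincides with the run of radius $R$ driven by the same randomness. Taking a union over integers $R$, it suffices to prove all almost sure statements for finite $R$.

\textbf{2. A noise-averaged sequence.} From now on $R<\infty$, and $C$ denotes constants polynomial in $H,G,L_\psi,1/\lambda,R$. Write $x=(\hat\eta,v)$ and $x^*(\theta)=(\bar\eta(\theta),v^\theta)$. Let $\Pi$ be the projection onto $[-1,1]\times\{\|v\|\le R\}$.

Under $\Eb_\theta$ both $s$ and $s'$ have law $\bar\mu_\theta$. Hence $B_\theta=\Eb_\theta[\phi(s)(\phi(s)-\phi(s'))^\top]$ satisfies $v^\top B_\theta v\ge\lambda\|v\|^2$. It follows that $v^\theta=B_\theta^{-1}\Eb_\theta[\phi(s)(r-\bar\eta)]$ is well defined and $\|v^\theta\|\le2/\lambda\le R$. We have $\|\pi_\theta(\cdot|s)-\pi_{\theta'}(\cdot|s)\|_1\le G\|\theta-\theta'\|$. By Lemma \ref{lem:pert} below, the stationary laws (in $\ell_1$) and value functions (in $\ell_\infty$) are $C$-Lipschitz in $\theta$. So $x^*$ and, by \eqref{eq:pg}, $\nabla\bar\eta$ are bounded by $C$ and $C$-Lipschitz.

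Let $F^{\rm c}=(r-\hat\eta,\delta\phi(s))$ and $F^{\rm a}=\delta\psi_\theta$ be the updates of the critic and the actor, as functions of $(\theta,x,\OO)$. Let $\bar F^{\rm c}(\theta,x)$ and $\bar F^{\rm a}(\theta,x)$ be their means under $\Eb_\theta$. All four are bounded by $C$ and $C$-Lipschitz in $(\theta,x)$. Starting from $(\tilde\theta_0,\tilde x_0)=(\theta_0,x_0)$, define
\begin{equation}\label{eq:shadow}
\begin{split}
\tilde\theta_{t+1}&=\Gamma\big(\tilde\theta_t+\gamma_t(\bar F^{\rm a}(\theta_t,x_t)+\theta_t-\tilde\theta_t)\big),\\
\tilde x_{t+1}&=\Pi\big(\tilde x_t+\alpha_t(\bar F^{\rm c}(\theta_t,x_t)+x_t-\tilde x_t)\big).
\end{split}
\end{equation}
Put
\[
u_t=(\theta_t-\tilde\theta_t,\,x_t-\tilde x_t),\qquad y_t=\tilde x_t-x^*(\tilde\theta_t),\qquad d_t=(\tilde\theta_{t+1}-\tilde\theta_t)/\gamma_t .
\]
By Lemma \ref{lem:noise} below, $\|u_t\|\le C$, hence $\|d_t\|\le C$, and $u_t\to0$ almost surely.

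\textbf{3. Tracking.} We have $\bar F^{\rm c}(\theta,x)=-A_\theta(x-x^*(\theta))$, where $A_\theta(\eta,v)=(\eta,\ \eta\,\Eb_\theta[\phi(s)]+B_\theta v)$. Use the norm $\|(\eta,v)\|_*^2=\eta^2/\lambda+\|v\|^2$, in which $\Pi$ is still nonexpansive. For $x=(\eta,v)$ the associated inner product satisfies
\[
(x,A_\theta x)_*\ge\eta^2/\lambda-|\eta|\|v\|+\lambda\|v\|^2\ge\tfrac\lambda2\|x\|_*^2 .
\]
Thus $\|I-\alpha A_\theta\|_*\le1-\lambda\alpha/4$ for $\alpha\le1/C$. Also $x_t-x^*(\theta_t)$ is within $C\|u_t\|$ of $y_t$, and $\Pi$ fixes $x^*(\tilde\theta_t)$. So for $\alpha_t\le1/C$,
\begin{equation}\label{eq:track}
\|y_{t+1}\|_*\le(1-\lambda\alpha_t/4)\|y_t\|_*+C\alpha_t\|u_t\|+C\gamma_t\|d_t\| .
\end{equation}
Under Assumption \ref{a:steps} the last two terms are $o(\alpha_t)$ and $\sum_t\alpha_t=\infty$. Hence $y_t\to0$, and $x_t-x^*(\theta_t)\to0$.
\end{proof}

\subsubsection{Auxiliary Lemmas for Theorem \ref{thm:critic}}

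The first lemma collects standard perturbation bounds.

\begin{lemma}\label{lem:pert}
Let $P,P'$ be stochastic matrices with mixing time $H$ and stationary laws $\mu,\mu'$, whose corresponding rows are within $\epsilon$ in total variation. Let $(I-P)h=f-\mu^\top f$ and $(I-P')h'=f'-\mu'^\top f'$. Then
\[
\spn h\le4H\|f\|_\infty,\quad\|\mu-\mu'\|_1\le4H\epsilon,\quad\spn(h-h')\le16H^2\epsilon\|f\|_\infty+4H\|f-f'\|_\infty .
\]
\end{lemma}
\begin{proof}
We have $\spn(P^nw)\le2^{-\lfloor n/H\rfloor}\spn w$. So if $(I-P)g-w$ is constant, then $\spn g\le\sum_n\spn(P^nw)\le4H\|w\|_\infty$, and likewise for $P'$. This gives the first bound, and with it $\|(P'-P)h\|_\infty\le\epsilon\spn h\le4H\epsilon\|f\|_\infty$. The second follows from $\mu'^\top f-\mu^\top f=\mu'^\top(P'-P)h$, since $f$ is arbitrary. The third holds because $(I-P')(h'-h)$ equals $f'-f+(P'-P)h$ up to a constant.
\end{proof}

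\begin{lemma}\label{lem:noise}
For $R<\infty$ we have $\|u_t\|\le C$. Under Assumption \ref{a:steps}, $u_t\to0$ almost surely. For constant steps, $\frac1T\sum_{t<T}\E\|u_t\|^2\le C\Lambda(\alpha+1/T)$.
\end{lemma}
\begin{proof}
We treat the two blocks separately. In this proof $u_t$ is one block, $\tau_t\in\{\gamma_t,\alpha_t\}$ is its step, and $D_t(\OO)=F(\theta_t,x_t,\OO)-\bar F(\theta_t,x_t)$ is its centered update. Projections are nonexpansive, so \eqref{eq:shadow} gives
\[
\|u_{t+1}\|\le\|(1-\tau_t)u_t+\tau_t\langle D_t\rangle_t\| .
\]
Hence $\|u_t\|\le C$, and then $\|u_{t+1}-u_t\|\le C\tau_t$ by the two recursions. With $f_t=2u_t^\top D_t$,
\[
\|u_{t+1}\|^2\le(1-\tau_t)\|u_t\|^2+\tau_t\langle f_t\rangle_t+C\tau_t^2 .
\]
Moreover $\Eb_{\theta_t}f_t=0$, $\|f_t\|_\infty\le C$ and $\|f_{t+1}-f_t\|_\infty\le C\alpha_t$.

Let $h_{t,k}$ vanish at $s^*$ and solve $\E_{\theta_t,k}[f_t+h_{t,k}(s')-h_{t,k}(s)\,|\,s]=\E_{\theta_t,k}f_t$. By Lemma \ref{lem:pert}, $\|h_{t,k}\|_\infty\le C$ and $\|h_{t+1,k}-h_{t,k}\|_\infty\le C\alpha_t$. For $(f_t,h_t)$ the right-hand side in Lemma \ref{lem:replay} is zero. By linearity, $U_t=\UU[f_t,h_t](Y_t)$ satisfies $|U_t|\le C\Lambda$ and $\E_t[\langle f_t\rangle_t+U_{t+1}]-U_t\le C\Lambda\alpha_t$. For $Q_t=\|u_t\|^2+\tau_tU_t\ge-C\Lambda$ we obtain
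\[
\E_tQ_{t+1}\le Q_t-\tau_t\|u_t\|^2+C\Lambda(\tau_t\alpha_t+\tau_t-\tau_{t+1}).
\]
For constant steps, sum over $t<T$ and use $u_0=0$. Under Assumption \ref{a:steps}, the Robbins--Siegmund theorem shows that $Q_t$, and hence $\|u_t\|^2$, converges, and that $\sum_t\tau_t\|u_t\|^2<\infty$. Since $\sum_t\tau_t=\infty$, the limit is zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:actor}}

\begin{proof}
As above, we may take $R<\infty$. Write the first line of \eqref{eq:shadow} as
\begin{equation}\label{eq:err}
\tilde\theta_{t+1}=\Gamma\big(\tilde\theta_t+\gamma_t(\nabla\bar\eta(\tilde\theta_t)+e_t)\big),\qquad\|e_t+\xi(\theta_t)\|\le C(\|y_t\|_*+\|u_t\|).
\end{equation}
The bound holds because $\bar F^{\rm a}(\theta,x^*(\theta))=\nabla\bar\eta(\theta)-\xi(\theta)$. Let $J_t=\bar\eta(\tilde\theta_t)$ and $\rho_t=\Res(\tilde\theta_t)$. The variational inequality for $\Gamma$ gives $d_t^\top(\nabla\bar\eta(\tilde\theta_t)+e_t)\ge\|d_t\|^2$. By smoothness,
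\begin{equation}\label{eq:ascent}
J_{t+1}-J_t\ge\gamma_t\|d_t\|\big((1-\ell\gamma_t/2)\|d_t\|-\|e_t\|\big).
\end{equation}
For $\theta\in\Theta$ and any $w$, the function $\gamma\mapsto\|\Gamma(\theta+\gamma w)-\theta\|/\gamma$ is nonincreasing \cite{calamai}. Since $\gamma_t\le1$,
\begin{equation}\label{eq:res}
\rho_t\le\|d_t\|+\|e_t\| .
\end{equation}
Finally, $\Res$ is Lipschitz with constant $\ell'=2+\ell$.

\textbf{1.} Almost surely $u_t,y_t\to0$. So it suffices to prove the claims for $\tilde\theta_t$, and $\|e_t\|\le b+o(1)$. As $d_t$ is bounded, \eqref{eq:ascent} and \eqref{eq:res} give
\begin{equation}\label{eq:gain}
\|d_t\|\ge\rho_t-b-o(1),\qquad J_{t+1}-J_t\ge\gamma_t\|d_t\|(\rho_t-2b-o(1)).
\end{equation}
If $\liminf\rho_t>2b$, then $J_t\to\infty$, which is impossible.

Let $I=[\liminf J_t,\limsup J_t]$, and take $z\notin\bar\eta(\mathcal Z_{2b})$. By compactness there is $\epsilon>0$ such that $\Res\ge2b+\epsilon$ wherever $|\bar\eta-z|\le\epsilon$. By \eqref{eq:gain}, at late times $J_t$ increases by at least $\gamma_t\epsilon^2/4$ whenever it lies in $[z-\epsilon,z+\epsilon]$. Also $J_{t+1}-J_t\to0$ and $\sum_t\gamma_t=\infty$. So either $J_t<z-\epsilon$ for all large $t$, or $J_t$ exceeds $z+\epsilon$ at a late time and stays above $z+\epsilon/2$ afterwards. In both cases $z\notin I$. Hence $I\subset\bar\eta(\mathcal Z_{2b})$, and $|I|\le\operatorname{len}(2b)$.

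Suppose that $\rho>6b$ and $\rho_t\ge\rho$ infinitely often. From a late such time, follow $\tilde\theta$ until its path length first reaches $\rho/(2\ell')$. At each earlier index $n$ of this stretch, $\rho_n\ge\rho/2$. By \eqref{eq:gain}, $\|d_n\|\ge\rho/3$, so the stretch is finite, and $J_{n+1}-J_n\ge\gamma_n\|d_n\|\rho/6$. Thus $J$ gains at least $\rho^2/(12\ell')$ on arbitrarily late stretches. This gives $\rho^2\le12\ell'|I|$, as required.

\textbf{2.} For a sequence $w$ let $[w]=(\frac1T\sum_{t<T}\E\|w_t\|^2)^{1/2}$, using $\|\cdot\|_*$ for $y$. Put $\epsilon^2=1/(\gamma T)+\Lambda\alpha$. Lemma \ref{lem:noise} gives $[u]\le C\epsilon$: if $\Lambda\alpha\ge1$ use $\|u_t\|\le C$, and otherwise use $\Lambda/T\le1/(\gamma T)$. Unrolling \eqref{eq:track} and applying the triangle inequality for $[\cdot]$ gives
\[
[y]\le C(\alpha T)^{-1/2}+C[u]+C(\gamma/\alpha)[d].
\]
For $\ell\gamma\le1/2$, summing \eqref{eq:ascent} gives $\frac34[d]^2\le[d][e]+2/(\gamma T)$. Hence $[d]\le\frac43[e]+2\epsilon$. Together with \eqref{eq:err},
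\[
[e]\le b+C\epsilon+C(\gamma/\alpha)[e].
\]
Choose $C_1$ so large that the last coefficient is at most $1/5$. Then $[e]\le\frac54b+C\epsilon$. By \eqref{eq:res},
\[
[\Res(\theta)]\le[d]+[e]+\ell'[u]\le\tfrac{35}{12}\,b+C\epsilon .\qedhere
\]
\end{proof}

\section{Proof of Main Lemmas and Theorems of Section \ref{sec:bias}}\label{app:B}

\subsection{Proof of Theorem \ref{thm:bias}}

\begin{proof}
Fix $\theta$ and drop it from the notation, so that $P_k$ is now the matrix $P_{\theta,k}$. Let $\nu_k$ be the law of a stationary transition of $M_k$. Lemma \ref{lem:pert} gives
\begin{equation}\label{eq:first}
\spn V_k\le4H,\quad\|\mu_j-\mu_k\|_1\le4H\Delta_{jk},\quad\|\nu_j-\nu_k\|_1\le6H\Delta_{jk},\quad\spn(V_j-V_k)\le16H^2\Delta_{jk}.
\end{equation}
Averaging over $j$ gives the same bounds for $\bar\mu-\mu_k$, $\bar\nu-\nu_k$ and $\bar V-V_k$, with $\Delta_k$ in place of $\Delta_{jk}$. All value functions vanish at $s^*$, so these spans also bound supremum norms.

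\textbf{1. Decomposition.} Let $W=\bar V-\Phi v^\theta$, and let $|f|_D^2=\Eb[(f(s')-f(s))^2]$. Given $s$, the score has mean zero. By \eqref{eq:pg} and $\sum_k\beta_k(V_k-\bar V)=0$,
\[
\xi=\sum_k\beta_k\E_k\big[\psi\,(V_k-\Phi v^\theta)(s')\big]
=\sum_k\beta_k(\E_k-\Eb)\big[\psi\,(V_k-\bar V)(s')\big]+\Eb\big[\psi\,(W(s')-W(s))\big].
\]
Therefore
\begin{equation}\label{eq:xi}
\|\xi\|\le96\,GH^3\sigma^2+G|W|_D .
\end{equation}

\textbf{2. The pooled Bellman residual of $\bar V$.} Let $z_k=r_\theta-\bar\eta+P_k\bar V-\bar V$. Averaging the $K$ Bellman equations gives $r_\theta-\bar\eta-\bar V=-\sum_j\beta_jP_jV_j$. So
\[
z_k=\sum_j\beta_j(P_k-P_j)V_j,\qquad\|z_k\|_\infty\le4H\Delta_k .
\]
Since $\sum_{j,k}\beta_j\beta_k(P_k-P_j)=0$, the average $\bar z=\sum_k\beta_kz_k$ satisfies
\[
\bar z=\sum_{j,k}\beta_j\beta_k(P_k-P_j)(V_j-\bar V),\qquad\|\bar z\|_\infty\le16H^2\sigma^2 .
\]
Define
\[
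m(s)=\sum_k\beta_k\mu_k(s)z_k(s)=\sum_k\beta_k(\mu_k(s)-\bar\mu(s))z_k(s)+\bar\mu(s)\bar z(s).
\]
The first form gives $\sum_sm(s)=\sum_k\beta_k(\eta_k-\bar\eta)=0$ and $|m(s)|\le4H\Delta\,\bar\mu(s)$. The second gives $\|m\|_1\le32H^2\sigma^2$. Combining the last two bounds,
\begin{equation}\label{eq:chi}
\sum_sm(s)^2/\bar\mu(s)\le128H^3\sigma^2\Delta .
\end{equation}

Let $\mathcal G$ be the space of functions $\Phi v+c$. Let $\chi$ be the least number such that $|m^\top g|\le\chi|g|_D$ on $\mathcal G$. For $g=\Phi v+c$ we have $|m^\top g|\le\|m\|_1\|v\|$ and $|g|_D^2\ge2\lambda\|v\|^2$. Hence
\begin{equation}\label{eq:chi1}
\chi\le23H^2\sigma^2/\sqrt\lambda .
\end{equation}
If $H\Delta\le1/5$, we can instead use Cauchy--Schwarz, \eqref{eq:chi} and Lemma \ref{lem:poincare} below:
\begin{equation}\label{eq:chi2}
\chi\le28H\sqrt{128H^3\sigma^2\Delta}\le320H^{5/2}\sigma\sqrt\Delta .
\end{equation}

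\textbf{3. From the residual to the critic.} Let $\mathcal D(g,f)=\Eb[g(s)(f(s)-f(s'))]$. Since $s$ and $s'$ both have law $\bar\mu$, we have $\mathcal D(f,f)=\frac12|f|_D^2$. For $g\in\mathcal G$, equation \eqref{eq:td} and $\Eb[\delta^\theta]=0$ give $\Eb[g(s)(r-\bar\eta)]=\mathcal D(g,\Phi v^\theta)$. By definition, $m^\top g=\Eb[g(s)(r-\bar\eta)]-\mathcal D(g,\bar V)$. Thus
\[
\mathcal D(g,W)=-m^\top g\qquad(g\in\mathcal G).
\]
Write $W=f+g$ with $g\in\mathcal G$ and $\|f\|_{L^2(\bar\mu)}\le\eapp$. Then $|g|_D\le|W|_D+2\eapp$, and
\[
\tfrac12|W|_D^2=\mathcal D(f,W)-m^\top g\le\eapp|W|_D+\chi(|W|_D+2\eapp).
\]
Equivalently, $|W|_D(|W|_D-2\eapp-2\chi)\le4\chi\eapp$. This forces $|W|_D\le2\eapp+4\chi$.

Insert this in \eqref{eq:xi}. The first claim follows from \eqref{eq:chi1} and $H\le\lambda^{-1/2}$. If $H\Delta\le1/5$, then $H\sigma\le H\Delta\le\sqrt{H\Delta}$. So \eqref{eq:chi2} gives $\|\xi\|\le2G\eapp+1376\,GH^{5/2}\sigma\sqrt\Delta$, which completes the second claim.
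\end{proof}

\subsubsection{Auxiliary Lemma for Theorem \ref{thm:bias}}

\begin{lemma}\label{lem:poincare}
If $H\Delta\le1/5$, then $\operatorname{Var}_{\bar\mu}(g)\le(28H)^2|g|_D^2$ for every function $g$.
\end{lemma}
\begin{proof}
Under $\Eb$, the pair $(s,s')$ is a stationary step of the chain
\[
\tilde P(s,\cdot)=\sum_k\frac{\beta_k\mu_k(s)}{\bar\mu(s)}P_k(s,\cdot).
\]
Each row of $\tilde P$ is within $\Delta$ of the same row of $P_1$ in total variation. So the rows of $\tilde P^H$ are within $H\Delta$ of those of $P_1^H$, and within $\frac12+\frac25=0.9$ of each other. For $n=28H$, the rows of $\tilde P^n$ are within $0.9^{28}\le1/16$ of each other.

The operator $\tilde P^n-\mathbf 1\bar\mu^\top$ thus has norm at most $1/8$ on $L^\infty$ and at most $2$ on $L^1(\bar\mu)$. By Riesz--Thorin interpolation its norm on $L^2(\bar\mu)$ is at most $1/2$. For the stationary chain it follows that
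\[
\E(g(s_n)-g(s_0))^2=2\operatorname{Var}_{\bar\mu}(g)-2\operatorname{Cov}(g(s_0),g(s_n))\ge\operatorname{Var}_{\bar\mu}(g).
\]
The left side is at most $n^2|g|_D^2$ by the triangle inequality.
\end{proof}

\subsection{Proof of Corollary \ref{cor:real}}

\begin{proof}
By \eqref{eq:pg} and \eqref{eq:first}, $\|\nabla\eta_s-\nabla\eta_r\|\le G(5H\cdot6H\Delta+16H^2\Delta)=46GH^2\Delta$. Since $\Gamma$ is nonexpansive, $\Res_r\le\Res+46GH^2\beta_s\Delta$. Now apply Theorems \ref{thm:actor} and \ref{thm:bias}.
\end{proof}

\section{Details of Section \ref{sec:lower}}\label{app:C}

\subsection{Proof of Theorem \ref{thm:lower}}

The instance has corridors that are equally valuable within each environment. One of them is entered more often by the environment in which corridors pay more, so it looks better in the pooled data. A feature ties this spurious difference to the last action.

\begin{proof}
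\textbf{1. The environments.} Label them so that $\beta_1\le\beta_2$. Put $\zeta_1=\beta_2\Delta$ and $\zeta_2=-\beta_1\Delta$, so that $\sum_k\beta_k\zeta_k=0$ and $\sum_k\beta_k\zeta_k^2=\sigma^2$. Let
\[
L=\lfloor H/33\rfloor,\qquad p=\max\{16L\lambda,\ 4\sigma^2/\Delta\},\qquad\epsilon_0=\frac{L^{5/2}\sigma^2}{80\sqrt p},\qquad\epsilon=\min\{1,\epsilon_0\}.
\]
Then $L\ge\max\{2,H/50\}$, $\Delta\le1/(8L)$ and $2|\zeta_2|\le p\le1/(8L)$. Moreover,
\[
\epsilon_0=\min\Big\{\frac{L^2\sigma^2}{320\sqrt\lambda},\ \frac{L^{5/2}\sigma\sqrt\Delta}{160}\Big\}\ge2c\,\mathcal E
\]
for an absolute constant $c\in(0,1/2]$.

The actions are $a=\pm1$, and $\pi_\theta(a|s)=(1+a\theta)/2$. Thus $\psi=a/(1+a\theta)$, $G=2$ and $\E[\psi a\,|\,s]=1$. A state has three coordinates, which move independently given the current state and action.
\begin{itemize}
\item The \emph{position} is a hub or a pair $(i,j)$, with corridor $i\in\{1,-1,0\}$ and $1\le j\le2L$. From the hub, $M_k$ moves to $(1,1)$, $(-1,1)$, $(0,1)$ with probabilities $p+\zeta_k$, $p$, $\frac1{2L}-2p-\zeta_k$, and otherwise stays. From $(i,j)$ it moves to $(i,j+1)$, or to the hub if $j=2L$.
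\item A \emph{sign} $\omega=\pm1$ is kept with probability $\varrho=1-1/L$. Otherwise it is redrawn, with mean $0$ if the current position is the hub and mean $L\zeta_k$ if it is in a corridor.
\item The \emph{last action} $a^-$ is replaced by $a$.
\end{itemize}
We compute with the reward $\omega-\epsilon a$ and halve it at the end, so that $|r|\le1$.

All three entry probabilities are positive, the chains are irreducible and aperiodic, and the gap is exactly $\Delta$. From any state, the position is at the hub throughout times $2L,\dots,3L$ with probability at least $(1-\frac1{2L})^{3L}\ge1/8$. Independently, $\omega$ is redrawn during the last $L$ of these steps with probability at least $1/2$. On this event the law of the final state does not depend on the initial one. As $(15/16)^{11}<1/2$ and $33L\le H$, the number $H$ is a valid mixing time. In stationarity the hub has mass $1/2$, and $(i,j)$ has half the entry probability of corridor $i$.

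Let $\operatorname{ramp}(i,j)=(2L+1-j)/(2L)$, with value $0$ at the hub. The next sign has mean $\varrho\omega$ at the hub and $\varrho\omega+\zeta_k$ in a corridor. Substitution in the Bellman equation shows that, up to an additive constant in $V_{\theta,k}$,
\begin{equation}\label{eq:values}
\eta_k(\theta)=L\zeta_k/2-\epsilon\theta,\qquad V_{\theta,k}=L\omega+L^2\zeta_k\operatorname{ramp}.
\end{equation}

\textbf{2. The features.} Let $\operatorname{tent}(j)=\max\{0,\min\{j-1,L+1-j\}\}/L$ and
\[
\kappa(j)=\operatorname{tent}(j-L)-\varrho^L\operatorname{tent}(j).
\]
Then $\kappa(1)=\kappa(2L+1)=0$ and $|\kappa|\le1/2$. With sums over $1\le j\le2L$,
\begin{equation}\label{eq:kappa}
\sum_j\kappa(j)\varrho^j=0,\qquad S_1\triangleq\sum_j\kappa(j)\ge\frac L{10},\qquad S_2\triangleq\sum_j(\kappa(j+1)-\kappa(j))^2\le\frac2L .
\end{equation}
Here we used $\sum_j\operatorname{tent}(j)=\lfloor L^2/4\rfloor/L\ge L/5$ and $\varrho^L\le1/2$. With $\iota=\sqrt{p/L}\le1/2$, and reading $i\kappa(j)$ as $0$ at the hub, set
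\[
\phi=\tfrac12\big(\omega,\ \operatorname{ramp},\ i\kappa(j)+\iota a^-\big).
\]
Then $\|\phi\|\le1$, and $\eapp=0$ by \eqref{eq:values}.

Write $v=2(A,B,x)$ and $f=\Phi v$. In each environment, $\E(f(s')-f(s))^2$ is at least the mean conditional variance of $f(s')$ given $s$, which is a sum over the three coordinates. The sign flips with a probability in $[\frac1{4L},\frac38]$ and contributes at least $A^2/(2L)$. The position contributes at least $B^2/(8L)$, from the hub. The last action contributes $x^2\iota^2(1-\theta^2)\ge3px^2/(4L)$. Hence
\[
\tfrac12\E_{\theta,k}(f(s')-f(s))^2\ge\frac p{4L}(A^2+B^2+x^2)=\frac p{16L}\|v\|^2\ge\lambda\|v\|^2 .
\]
So Assumption \ref{a:last} holds and $\lambda$ is valid.

\textbf{3. The critic.} Now let $v^\theta=2(A,B,x)$. We only need the third coordinate of \eqref{eq:td},
\begin{equation}\label{eq:third}
\Eb_\theta[i\kappa(j)\delta^\theta]+\iota\,\Eb_\theta[a^-\delta^\theta]=0 .
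\end{equation}
At a corridor state of $M_k$, the conditional mean of $\delta^\theta$ is
\[
(1-A/L)\,\omega+A\zeta_k+c_0+xi(\kappa(j+1)-\kappa(j))+x\iota(\theta-a^-),
\]
where $c_0=-\epsilon\theta-\bar\eta-B/(2L)$. Along a corridor the stationary conditional mean of $\omega$ follows the recursion $w\mapsto\varrho w+\zeta_k$. So it equals $L\zeta_k$ plus a multiple of $\varrho^j$. The conditional mean of $a^-$ is $\theta$. Therefore, for some numbers $c_{k,i}$,
\[
\E_{\theta,k}[\delta^\theta\,|\,i,j]=L\zeta_k+c_0+c_{k,i}\varrho^j+xi(\kappa(j+1)-\kappa(j)).
\]
The term in $\varrho^j$ contributes nothing to \eqref{eq:third}, by \eqref{eq:kappa}. For the other terms we use
\[
\sum_ii\,\mu_{\theta,k}(i,j)=\frac{\zeta_k}2,\qquad\sum_ii^2\mu_{\theta,k}(i,j)=p+\frac{\zeta_k}2,\qquad\sum_j\kappa(j)(\kappa(j+1)-\kappa(j))=-\frac{S_2}2 .
\]
Averaging over $k$ gives
\[
\Eb_\theta[i\kappa(j)\delta^\theta]=\tfrac12L\sigma^2S_1-\tfrac12pxS_2 .
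\]
Under $\Eb_\theta$, the variable $a^-$ is independent of $\delta^\theta+x\iota a^-$, and $\Eb_\theta[\delta^\theta]=0$. So $\Eb_\theta[a^-\delta^\theta]=-x\iota(1-\theta^2)$. Solving \eqref{eq:third},
\[
x=\frac{L\sigma^2S_1/2}{pS_2/2+\iota^2(1-\theta^2)}\ge\frac{L^3\sigma^2}{40p},\qquad\text{so that}\qquad x\iota\ge2\epsilon_0 .
\]

\textbf{4. The actor.} The action enters $\delta^\theta$ only through the term $(x\iota-\epsilon)a$. Hence $\Eb_\theta[\psi\delta^\theta]=x\iota-\epsilon$, whereas $\nabla\bar\eta=-\epsilon$. All these quantities are linear in the reward. After halving it, we have for all $\theta$
\[
\nabla\eta_k=-\epsilon/2,\qquad\xi(\theta)\le-\epsilon_0,\qquad\nabla\bar\eta-\xi(\theta)\ge\epsilon/2 .
\]
This proves parts 1 and 2. For part 3 we may take $R<\infty$, as in the proof of Theorem \ref{thm:critic}. Almost surely $u_t,y_t\to0$. By \eqref{eq:err}, $\tilde\theta_{t+1}\ge\min\{\frac12,\tilde\theta_t+\gamma_t\epsilon/4\}$ for large $t$. Thus $\theta_t\to\frac12$, where both residuals equal $\epsilon/2$.

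With one environment, $\sigma=0$ and $\eapp=0$, so $\xi=0$ by Theorem \ref{thm:bias}. The drift is then $-\epsilon/2$, and the same argument proves part 4.
\end{proof}

The bias is not caused by sharing the average reward estimate. If $\bar\eta$ is replaced by $\eta_k$ in \eqref{eq:td}, as in the equation of \cite{simreal}, then $L\zeta_k$ becomes $L\zeta_k/2$ in step 3, and $x$ is only halved.

\subsection{Large gaps}\label{app:large}

Keep the policies above, and let $0<p\le1/4$. Index two environments by $k=\pm1$, with equal weights. A state is $(y,\omega,a^-)\in\{\pm1\}^3$, and the reward is $\omega$. At every step, $y$ and $\omega$ are redrawn independently with means $k(1-2p)$ and $k/2$, and $a^-$ is replaced by $a$. Then $H=1$, $\bar\eta\equiv0$, and $V_{\theta,k}=\omega$ up to a constant. So $\phi=\frac12(\omega,\ y+\sqrt p\,a^-)$ satisfies Assumption \ref{a:last} and has $\eapp=0$.

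For $v^\theta=2(A,x)$ we have $\E_{\theta,k}[\delta^\theta\,|\,y]=k/2+x(k(1-2p)-y)$. Treating $a^-$ as before, the second coordinate of \eqref{eq:td} reads
\[
(1-2p)/2-4p(1-p)x-p(1-\theta^2)x=0 .
\]
Hence $x\ge1/(20p)$ and $|\xi(\theta)|=x\sqrt p\ge1/(20\sqrt p)$, which is unbounded as $p\to0$.

\end{document}
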